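\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\BCP}{\textsc{BCSP(price)}}
\newcommand{\BCB}{\textsc{BCSP(bid)}}
\newcommand{\BCBO}{\textsc{BCSP(best offer)}}

\begin{document}
\title{On Envy-Free Slot Assignments with Distinct Budgets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
The stability results of D\'iaz, Giotis, Kirousis, Markakis and Serna for second-price auctions with budgets rest on one theorem: if budgets are pairwise distinct and there are at least as many advertisers as slots, then all slots can be sold without envy. We prove it by a short extremal argument with a single exchange of two players. We deduce that their best offer auction has an envy-free Nash equilibrium, and that their budget-conscious by price auction realizes an envy-free assignment under a suitable tie-breaking order (under every order, for generic values and budgets). Two small examples show that the condition on ties cannot be removed, and that their budget-conscious by bid auction need not have the envy-free equilibrium claimed for it.
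\end{abstract}

\section{Introduction}

Search engines sell advertising slots by auction, and the advertisers who buy them usually limit their total spending. A basic requirement for a stable outcome is that all slots are sold and that nobody prefers another slot which he could pay for. Hard budgets make such \emph{envy-free assignments} delicate. An arbitrarily small price cut can bring a slot within reach of a player who strongly prefers it, and when two budgets coincide there may be no envy-free assignment at all.

D\'iaz et al.~\cite{DGKMS} introduced three variants of the Generalized Second Price (GSP) auction that respect budgets: \BCP, \BCB\ and \BCBO. Their main result is that, with distinct budgets, an envy-free assignment exists and can be produced by bids in these auctions. The difficulty lies in existence. They lower prices from infinity, sometimes for several slots at once, shift players along chains of indifferences and evict some of them. They must then argue that the process stops and that the evicted players recover their utility.

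\medskip
\noindent{\bf Our contribution.}
We prove existence for all instances with distinct budgets (Lemma~\ref{lem:exist}) without a price-adjustment process. Consider the outcomes in which nobody prefers a \emph{lower} slot, and choose one that is lexicographically most expensive, settling ties in favor of larger values. If a player envied a higher slot, we could raise its price or hand it to a player of larger value. The proof uses no induction, augmenting paths, perturbation or outside theorem on markets.

We then derive the consequences for the three auctions, again with distinct budgets. These correspond to Theorems 3--5 in the arXiv version of~\cite{DGKMS}, two of which need correction.
\begin{itemize}
\item Under \BCP, an envy-free assignment is realizable for a suitable tie-breaking order, and for every order if values and budgets avoid finitely many hyperplanes (Theorem~\ref{thm:price}). Their Theorem~3 has no condition on ties, but it fails for some instances and orders (Proposition~\ref{prop:ties}).
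\item Under \BCBO, an envy-free Nash equilibrium exists for every tie-breaking order (Theorem~\ref{thm:offer}). This is their Theorem~5 in full.
\item Under \BCB, an envy-free Nash equilibrium need not exist (Proposition~\ref{prop:bid}), contrary to their Theorem~4.
\end{itemize}

\subsection{Related work}

Envy-free equilibria of GSP without budgets are due to Varian~\cite{Var} and Edelman et al.~\cite{EOS}. Apart from~\cite{DGKMS}, the closest work is that of Ashlagi et al.~\cite{ABHLT}, who introduced the model with distinct budgets and already obtained envy-free outcomes in it. They analyze an ascending auction with several concurrent price trajectories. This also gives Pareto efficiency and incentive properties, which we do not address. Tang and Zhang~\cite{TZ} study welfare and revenue maximization among envy-free outcomes.

For general unit-demand bidders with budgets, Aggarwal et al.~\cite{AMPP} and D\"utting et al.~\cite{DHW} extend the Hungarian method. The stability notion of the former tolerates envy when a price equals a budget, and the latter allows unsold items. Competitive equilibria need not exist in that generality; procedures that find one when it exists are given in~\cite{CDG,LTY}.

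Two of our ingredients are borrowed. Imposing only the downward constraints, and showing that an optimum also satisfies the upward ones, is a standard device in screening and auction design; see Maskin and Riley~\cite{MR} and Moore~\cite{Moo}. The bids by which we realize an assignment are, up to details, those of~\cite{DGKMS}. What we add to the existence proof is the choice of objective and the exchange argument that handles hard budgets.

\section{Preliminaries}

There are $k$ slots with click-through rates $\theta_1>\dots>\theta_k>0$, and $n\ge k$ players. A slot with a smaller index is called \emph{higher}. Player $i$ has a value $v_i\ge0$ per click and a budget $B_i\ge0$. \emph{Throughout, the budgets are pairwise distinct.} Each player receives at most one slot. If $i$ receives slot $s(i)$ at a \emph{price} $p(i)\ge0$ per click, the \emph{payment} for that slot is $P_{s(i)}=\theta_{s(i)}p(i)$. His utility is then $\theta_{s(i)}v_i-P_{s(i)}$ if $P_{s(i)}\le B_i$, and $-\infty$ otherwise. Players with a slot are \emph{winners}. The others are \emph{losers} and have utility $0$.

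\subsection{Second-Price Auctions with Budgets}

Player $i$ submits a value-bid $b_i\ge0$ and a budget-bid $g_i\ge0$. Ties are settled by an order on the players that is fixed before bidding. The following mechanisms are from~\cite{DGKMS}.

\begin{definition}[Budget-Conscious by Price and by Bid]
Rank the players by decreasing value-bid. The price of a player is the value-bid of the next player in the ranking, or $0$ if he is last. In the order of the ranking, each player $i$ receives the highest unassigned slot $j$ that passes a budget test, if there is one. Under \BCP\ the test is $\theta_jp(i)\le g_i$. Under \BCB\ it is $\theta_jb_i\le g_i$.
\end{definition}

\begin{definition}[Best Offer]
\BCBO\ sells the slots in the order $1,\dots,k$. For slot $j$, each unassigned player $i$ offers $\min\{\theta_jb_i,g_i\}$. The largest offer wins, and the payment is the second largest offer, or $0$ if there is none.
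\end{definition}

\subsection{Notions of stability}

\begin{definition}[Envy-Free Assignment]
An allocation of all $k$ slots, together with prices, is \emph{envy-free} if the utility of every player $i$ is nonnegative and is at least $\theta_jv_i-P_j$ for every slot $j$ with $P_j\le B_i$.
\end{definition}

An assignment is \emph{realizable} under a mechanism if some bids produce its allocation and prices. Bids form a \emph{Nash equilibrium} if no player $i$ can increase his utility by changing $\langle b_i,g_i\rangle$.

\section{The Budget-Conscious by Price Auction}

\begin{theorem}\label{thm:price}
Every instance with distinct budgets has an envy-free assignment that is realizable under \BCP, with true budget-bids, for a suitable tie-breaking order. For fixed $n$ and click-through rates, every order is suitable when $(v,B)$ lies outside a finite union of hyperplanes.
\end{theorem}

The theorem follows from three lemmas. The first is the existence result, and does not refer to any mechanism.

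\begin{lemma}\label{lem:exist}
Every instance with distinct budgets has an envy-free assignment. If $n=k$, it can be chosen with $P_k=0$.
\end{lemma}

\begin{proof}
Put $\theta_{k+1}=0$ and $h=\min\{n,k+1\}$. An \emph{outcome} places one player in each of the positions $1,\dots,h-1$ and all remaining players in position $h$, with payments $P_1,\dots,P_{h-1}\ge0$ and $P_h=0$. Position $k+1$ stands for losing. Write $u_i(m)=\theta_mv_i-P_m$. An outcome is \emph{admissible} if every player $i$, in position $m$ say, satisfies
\[
P_m\le B_i\qquad\text{and}\qquad u_i(m)\ge u_i(m')\quad\text{for all }m'>m.
\]
He \emph{envies} position $j$ if $P_j\le B_i$ and $u_i(j)>u_i(m)$. Since $u_i(h)\ge0$, an admissible outcome without envy is an assignment of the required kind.

Let $w_m$ be the value of the player in position $m<h$. Choose an admissible outcome whose \emph{score}
\[
(P_1,w_1,P_2,w_2,\dots,P_{h-1},w_{h-1})
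\]
is lexicographically largest. One exists, because for each of the finitely many placements the admissible payment vectors form a compact set containing $0$.

Suppose that a player $y$ in position $\ell$ envies some position. Let $j$ be the largest index he envies, so that $j<\ell$, and let $x$ be the player in position $j$. Put
\[
r=\max_{m>j}\frac{P_j-P_m}{\theta_j-\theta_m},\qquad L_m=P_j-r(\theta_j-\theta_m),
\]
and let $t>j$ attain the maximum. Taking $m=h$ shows that $r\ge0$. By construction $P_m\ge L_m$ for all $m\ge j$, with equality at $j$ and $t$. In other words, the points $(\theta_m,P_m)$ with $m\ge j$ lie on or above the line of slope $r$ through points $j$ and $t$. Hence, for every player $i$,
\begin{equation}\label{eq:line}
u_i(m)-u_i(t)\le(v_i-r)(\theta_m-\theta_t)\qquad\text{for all }m\ge j.
\end{equation}
By admissibility and~\eqref{eq:line}, the players in positions $j,\dots,t-1$ have value at least $r$. Also $P_t\le P_j\le B_y$ and $y$ does not envy $t$, so $u_y(j)>u_y(\ell)\ge u_y(t)$. Thus~\eqref{eq:line} with $m=j$ gives $v_y>r$, and then~\eqref{eq:line} with $m=\ell$ gives $\ell\le t$.

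Now lower $P_m$ to $L_m$ for all $j<m<t$. \emph{The outcome remains admissible, whether or not we also exchange $x$ and $y$.} Budgets are respected, since no position has become more expensive, the payments for positions $j,\dots,t$ lie in $[P_t,P_j]$, and both $x$ and $y$ can pay $P_j$. Nobody prefers a lower position, for the following reasons.
\begin{itemize}
\item For a player $i$ above position $j$, every changed $u_i(m)$ lies between the unchanged numbers $u_i(j)$ and $u_i(t)$.
\item If $i$ is $x$, $y$, or a player strictly between positions $j$ and $t$, then $v_i\ge r$ and his position $m$ has $P_m=L_m$. Therefore
\begin{equation}\label{eq:down}
u_i(m)-u_i(m')\ge(v_i-r)(\theta_m-\theta_{m'})\ge0\qquad\text{for all }m'>m.
\end{equation}
\item For any other player, no payment at or below his position has changed.
\end{itemize}

These changes leave the score intact up to and including $P_j$. If $v_y>v_x$, the exchange increases $w_j$, contradicting maximality. Otherwise $v_x\ge v_y>r$, and we give position $j$ to whichever of $x$ and $y$ has the larger budget. That budget exceeds $P_j$, because the two budgets are distinct and both are at least $P_j$. Moreover, by~\eqref{eq:down} this player strictly prefers $j$ to every lower position. So $P_j$ can be raised slightly without losing admissibility, again contradicting maximality.
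\qed\end{proof}

\begin{lemma}\label{lem:realize}
Consider an envy-free assignment, with $P_k=0$ if $n=k$. It is realizable under \BCP, with true budget-bids, for some tie-breaking order. If the winners' prices are pairwise distinct, this holds for every order.
\end{lemma}

\begin{proof}
Number the winners $1,\dots,k$ by nonincreasing price, putting higher slots first among equal prices, and number the losers after them. Let $b_1=p(1)+1$, let $b_i=p(i-1)$ for $2\le i\le k$, and let the losers bid $p(k)$. Set $g_i=B_i$ and break ties by this numbering. Each winner $i$ is then quoted $p(i)$; note that $p(k)=0$ if $n=k$.

Suppose that the winners before $i$ have received their own slots. Then $s(i)$ is unassigned and passes the budget test for $i$. A higher unassigned slot belongs to a winner $i'>i$, and our numbering gives $p(i')<p(i)\le v_i$. If $i$ could afford that slot at price $p(i)$, he would envy it at price $p(i')$. So $i$ receives $s(i)$. Finally, if the winners' prices are distinct, only losers can tie, and their order is irrelevant.
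\qed\end{proof}

\begin{lemma}\label{lem:generic}
Fix $n$ and the click-through rates. For $(v,B)$ outside a finite union of hyperplanes, the outcome chosen in the proof of Lemma~\ref{lem:exist} gives the winners pairwise distinct prices.
\end{lemma}

\begin{proof}
Let $i$ hold position $j<h$. Since $P_j$ cannot be raised, either $P_j=B_i$ or $P_j=P_m+(\theta_j-\theta_m)v_i$ for some $m>j$. Iterating expresses $P_j$ as one of finitely many linear forms in $(v,B)$. This form involves $B_i$ or $v_i$, and otherwise only players in lower positions. Hence, for slots $j<j'$, the equality $P_j/\theta_j=P_{j'}/\theta_{j'}$ is one of finitely many nontrivial linear equations in $(v,B)$.
\qed\end{proof}

Together, Lemmas~\ref{lem:exist}--\ref{lem:generic} prove Theorem~\ref{thm:price}. Its condition on ties cannot be dropped.

\begin{figure}[t]\centering
\begin{tabular}{|c|c|c|c|}
\hline $\theta=(2,1)$ & Player 1 & Player 2 & Player 3\\
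\hline Value & 3 & 3 & 1\\
\hline Budget & 2 & 1 & 3\\
\hline
\end{tabular}\qquad
\begin{tabular}{|c|c|c|c|}
\hline $\theta=(4,1)$ & Player 1 & Player 2 & Player 3\\
\hline Value & 1 & 4 & 4\\
\hline Budget & 5 & 3 & 2\\
\hline
\end{tabular}
\caption{The two-slot instances of Proposition~\ref{prop:ties} (left) and Proposition~\ref{prop:bid} (right).}
\label{fig:examples}
\end{figure}

\begin{proposition}\label{prop:ties}
For some instance with distinct budgets and some tie-breaking order, no envy-free assignment is realizable under \BCP.
\end{proposition}

\begin{proof}
Take an envy-free assignment for the left instance of Figure~\ref{fig:examples}. If player 3 held slot 2, then $P_2\le1$ and the loser would envy him. If he held slot 1, then $P_1\le2$ and player 1 would envy him, since $6-2>3$. So player 3 loses. As he envies nobody, $P_1\ge2$ and $P_2\ge1$. The budgets now force player 1 into slot 1 and player 2 into slot 2, both at price $1$.

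In a realization, player 3 must be ranked last, since both winners pay. The second and third value-bids must both equal $1$. This is impossible if player 3 wins all ties.
\qed\end{proof}

\section{The Best Offer and Budget-Conscious by Bid Auctions}

Under \BCBO\ the players can compete in total payments rather than in prices per click, and ties cause no difficulty.

\begin{theorem}\label{thm:offer}
For every instance with distinct budgets and every tie-breaking order, \BCBO\ has a Nash equilibrium whose outcome is an envy-free assignment.
\end{theorem}

\begin{proof}
Take the outcome from the proof of Lemma~\ref{lem:exist} and number the players in order of position. If $P_{m+1}>0$, then player $m+1$ has positive value, so $P_m>P_{m+1}$ or he would envy position $m$. Hence, for some $q\le h$,
\[
P_1>\dots>P_q=\dots=P_h=0.
\]
Players in positions below $q$ have value $0$, since they do not envy $q$. They can therefore be permuted without creating envy.

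Set $g_1=P_1+1$, $g_i=P_{i-1}$ for $2\le i\le q$, and $g_i=0$ for $i>q$. Let $b_i=g_i/\theta_k$, so that player $i$ offers $g_i$ for every slot. Since $g_1>\dots>g_q>0$, each slot $j\le q$ goes to player $j$ for payment $P_j$. Any further slots go for free to players of value $0$. The outcome is thus envy-free, with the same payments.

Suppose that player $i$ deviates and wins slot $j$. We claim that he pays at least $P_j$. This is clear if $j\ge q$. If $j<q$, at least $j$ of the players $1,\dots,j+1$ differ from $i$. One of them is still unassigned when slot $j$ is sold, and he offers at least $g_{j+1}=P_j$. This proves the claim. So either $i$ exceeds his budget, or $P_j\le B_i$ and his utility is at most $\theta_jv_i-P_j$. By envy-freeness he gains in neither case, nor does he gain by losing.
\qed\end{proof}

For \BCB, the argument in~\cite{DGKMS} relies on the assertion that bids realizing an envy-free assignment form an equilibrium. This can fail when a lower slot has the larger price per click.

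\begin{proposition}\label{prop:bid}
There is an instance with distinct budgets in which, for every tie-breaking order, no Nash equilibrium of \BCB\ produces an envy-free assignment.
\end{proposition}

\begin{proof}
Take an envy-free assignment for the right instance of Figure~\ref{fig:examples}. If player 1 lost, then $P_1\le3$ and he would envy slot 1. If he held slot 2, then $P_2\le1$ and the loser would envy him. So he holds slot 1 with $p(1)\le1$, and $p(1)>0$ because the loser does not envy him. Since $P_2\le3<4$, the loser must be unable to afford slot 2. Hence player 2 holds it, and $p(2)>2$.

In a realization both winners pay, so player 3 is ranked last. Prices do not increase along the ranking, so the ranking is $2,1,3$, with $b_1=p(2)>2$ and $b_3=p(1)\le1$. Let player 2 deviate to $\langle2,2\rangle$. The ranking becomes $1,2,3$. Player 1 still takes slot 1, as his budget test depends only on his own bids. Player 2 takes slot 2 at price $b_3\le1$, and strictly gains.
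\qed\end{proof}

\section{Discussion}

Admissibility compares a player's position with all lower ones, whether or not he can afford them. It is therefore a closed condition, and the discontinuity caused by hard budgets does not affect the choice of an extremal outcome. Distinctness of budgets is used only in the last step of Lemma~\ref{lem:exist}: of two players who can pay for a slot, one can pay more.

The argument establishes existence and gives no polynomial bound on the time needed to find the extremal outcome. In view of Proposition~\ref{prop:bid}, it would also be interesting to know whether \BCB\ always has a Nash equilibrium once envy is allowed.

\begin{thebibliography}{99}

\bibitem{AMPP} G.~Aggarwal, S.~Muthukrishnan, D.~P\'al and M.~P\'al. General auction mechanism for search advertising. In \emph{Proc.\ WWW}, pages 241--250, 2009.

\bibitem{ABHLT} I.~Ashlagi, M.~Braverman, A.~Hassidim, R.~Lavi and M.~Tennenholtz. Position auctions with budgets: existence and uniqueness. \emph{The B.E. Journal of Theoretical Economics}, 10(1), Article 20, 2010.

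\bibitem{CDG} N.~Chen, X.~Deng and A.~Ghosh. Competitive equilibria in matching markets with budgets. arXiv:1004.2565, 2010.

\bibitem{DGKMS} J.~D\'iaz, I.~Giotis, L.~Kirousis, E.~Markakis and M.~Serna. On the stability of generalized second price auctions with budgets. arXiv:1309.6474, 2013.

\bibitem{DHW} P.~D\"utting, M.~Henzinger and I.~Weber. Sponsored search, market equilibria, and the Hungarian method. arXiv:0912.1934, 2009.

\bibitem{EOS} B.~Edelman, M.~Ostrovsky and M.~Schwarz. Internet advertising and the generalized second-price auction: selling billions of dollars worth of keywords. \emph{American Economic Review}, 97(1):242--259, 2007.

\bibitem{LTY} G.~van der Laan, D.~Talman and Z.~Yang. Equilibrium in the assignment market under budget constraints. CentER Discussion Paper 2018-046, Tilburg University, 2018.

\bibitem{MR} E.~Maskin and J.~Riley. Monopoly with incomplete information. \emph{RAND Journal of Economics}, 15(2):171--196, 1984.

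\bibitem{Moo} J.~Moore. Global incentive constraints in auction design. \emph{Econometrica}, 52(6):1523--1535, 1984.

\bibitem{TZ} B.~Tang and J.~Zhang. Envy-free sponsored search auctions with budgets. In \emph{Proc.\ IJCAI}, 2015.

\bibitem{Var} H.~R.~Varian. Position auctions. \emph{International Journal of Industrial Organization}, 25(6):1163--1178, 2007.

\end{thebibliography}
\end{document}
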